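# Sharp Metricity Conditions for Integral Probability Metric Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Manupriya et al. (2022) relax the marginal constraints of the $p$-Wasserstein problem by an Integral Probability Metric (IPM) with weight $\lambda$. For $p>1$ they state that this gives a metric when $\lambda\le r^p/(pR^{p-1}\beta)$, where $r,R$ bound the ground distances and $\beta$ bounds the test functions. We show that the correct bound is $\lambda\le 2^{-1/p}r/\beta$. It does not involve $R$, and it is optimal for every $p>1$, even among Maximum Mean Discrepancies (MMDs). We then show that no restriction on $\lambda$ or $r$ is needed if the test functions are stable under the $c$-transform. This covers the Kantorovich and Dudley metrics on geodesic spaces, and the Kolmogorov metric on the line. Finally, we prove that on a domain without isolated points, every universal MMD loses the triangle inequality for large $\lambda$.

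## 1 Introduction

Penalizing the marginals of a transport plan, instead of fixing them, lets optimal transport (OT) compare noisy measures and measures of different masses. A basic question is which penalties preserve the triangle inequality.

Positive answers are known for the KL divergence (Liero et al., 2018) and for total variation (Piccoli & Rossi, 2014, 2016). For $p=1$, convex duality gives much more (Schmitzer & Wirth, 2017). General IPM penalties were introduced by Manupriya et al. (2022), who prove that for $p=1$ and linear penalties the result is again an IPM. The metricity result of their journal version (Manupriya et al., 2024) also concerns this case. For $p>1$ and general IPMs, the only statement we know is Theorem 3.3 of Manupriya et al. (2022). It needs a uniformly separated domain and a weight $\lambda$ that decays with the diameter. Some condition is to be expected, since other infimal convolutions of distances can violate the triangle inequality (De Ponti et al., 2025).

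We first find the exact range of $\lambda$ that works for all IPMs (Theorems 3.1 and 3.2). It differs from the earlier range by the factor $p\,2^{-1/p}(R/r)^{p-1}$, which is unbounded in $R/r$. Where this factor is below one, our result shows that the earlier statement is false.

We then remove all restrictions on $\lambda$ and on separation for a broad class of IPMs (Theorem 3.4). The class contains total variation, and it gives new metrics from the Kantorovich, Dudley, Kolmogorov and Cramér distances. Lastly, we show that for unnormalized measures no such result is possible with an MMD, whatever the universal kernel (Theorem 3.8).

Section 2 fixes notation. Section 3 contains the results, and Section 4 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries

Let $(\mathcal X,c)$ be a compact metric space with at least two points. We write $\mathcal R^+(\mathcal X)$ for the finite non-negative Borel measures, $\mathcal R_1^+(\mathcal X)$ for the probability measures, and $|s|$ for the mass of $s\in\mathcal R^+(\mathcal X)$. The marginals of a plan $\pi$ are $\pi_1,\pi_2$. Weak convergence is against the continuous functions $\mathcal C(\mathcal X)$.

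### 2.1 Integral Probability Metrics

The following assumption is in force throughout.

**Assumption 2.1.** The generating set $G\subset\mathcal C(\mathcal X)$ is absolutely convex and has dense span, and $\|f\|_\infty\le\beta<\infty$ for all $f\in G$.

Then $\|\sigma\|=\sup_{f\in G}\int f\,d\sigma$ is a weakly lower semicontinuous norm on signed measures, and the IPM is $\gamma_G(s,t)=\|s-t\|$. An MMD is the case where $G$ is the unit ball of the RKHS of a continuous universal kernel $k$. One may then take $\beta^2=\max_xk(x,x)$.

### 2.2 Optimal Transport

For $p\ge1$ and $|s|=|t|$, put
$$C(s,t)=\min_{\pi\ge0,\ \pi_1=s,\ \pi_2=t}\int c^p\,d\pi,\qquad T(s,t)=|s|^{1-1/p}\,C(s,t)^{1/p},$$
with $T(0,0)=0$. Thus $T(s,t)=|s|\,W_p(s/|s|,t/|t|)$. It is weakly continuous, and it is a metric on the measures of any fixed mass (Villani, 2003, Theorems 7.3 and 7.12).

For $\lambda>0$ and $q\ge1$, formulation (6) of Manupriya et al. (2022) is
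$$U_{G,c,\lambda,p,q}(\mu,\nu)^q=\min_{s,t\in\mathcal R^+(\mathcal X),\ |s|=|t|}\ T(s,t)^q+\lambda\|\mu-s\|^q+\lambda\|t-\nu\|^q. \tag{1}$$
We abbreviate it to $U$. Its balanced version $\bar U$ restricts $\mu,\nu,s,t$ to $\mathcal R_1^+(\mathcal X)$.

The norm has a positive minimum on the compact set $\mathcal R_1^+(\mathcal X)$. So minimizing sequences in (1) have bounded mass, and the minimum is attained. It follows that $U$ and $\bar U$ are symmetric and vanish exactly when $\mu=\nu$. Only the triangle inequality is in question.

## 3 Metric Properties of IPM-regularized OT

Given $\mu_0,\mu_1,\mu_2$, we let $(s_i,t_i)$ be optimal for the pair $(\mu_{i-1},\mu_i)$, $i=1,2$, and write
$$a_i=\|\mu_{i-1}-s_i\|,\qquad T_i=T(s_i,t_i),\qquad b_i=\|t_i-\mu_i\|.$$

### 3.1 Case: arbitrary IPMs

**Theorem 3.1.** *Let $p>1$. Suppose that for some $\alpha\in[1,p]$,*
$$\|\delta_x-\delta_y\|\le\beta\left(\frac{c(x,y)}{\lambda\beta}\right)^{\alpha}\qquad\text{for all }x,y\in\mathcal X. \tag{2}$$
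*Then $U_{G,c,\lambda,p,1}$ is a metric on $\mathcal R^+(\mathcal X)$. In particular, this holds if $c(x,y)\ge r$ for $x\ne y$ and*
$$\lambda\le 2^{-1/p}\,r/\beta .$$

**Proof.** We claim that whenever $|s|=|t|$,
$$T(s,t)\ge\lambda\min\{\|s-t\|,\ \beta|s|\}. \tag{3}$$
By homogeneity we may take $|s|=1$. Suppose $T=T(s,t)<\lambda\beta$, and let $\pi$ be an optimal plan. By (2) and Jensen's inequality,
$$\|s-t\|\le\beta\int\Big(\frac{c}{\lambda\beta}\Big)^\alpha d\pi\le\beta\Big(\frac{T}{\lambda\beta}\Big)^\alpha\le\frac T\lambda .$$
This proves (3).

If $T_1\ge\lambda\|s_1-t_1\|$, then $U(\mu_0,\mu_1)\ge\lambda\|\mu_0-\mu_1\|$. Testing (1) with $(s_2,t_2)$ gives
$$U(\mu_0,\mu_2)\le\lambda\|\mu_0-\mu_1\|+U(\mu_1,\mu_2)\le U(\mu_0,\mu_1)+U(\mu_1,\mu_2).$$
The case $T_2\ge\lambda\|s_2-t_2\|$ is symmetric.

In the remaining case, (3) gives $T_1\ge\lambda\beta|s_1|\ge\lambda\|s_1\|$, and likewise $T_2\ge\lambda\|t_2\|$. Testing (1) with $(0,0)$ gives
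$$U(\mu_0,\mu_2)\le\lambda\|\mu_0\|+\lambda\|\mu_2\|\le(\lambda a_1+T_1)+(T_2+\lambda b_2),$$
and the triangle inequality follows again.

For the last assertion, $(c(x,y)/\lambda\beta)^p\ge2$ when $x\neq y$, while $\|\delta_x-\delta_y\|\le2\beta$. So (2) holds with $\alpha=p$. ∎

The constant $2^{-1/p}$ cannot be improved on any regular grid or connected unweighted graph with at least three points. More generally:

**Theorem 3.2.** *Let $p>1$ and $\beta>0$. Let $\mathcal X$ be finite, and suppose that its smallest positive distance $r$ is attained by at least two unordered pairs. The following are equivalent.*

1. *$\lambda\le2^{-1/p}r/\beta$.*
2. *$U_{G,c,\lambda,p,1}$ is a metric for every $G$ satisfying Assumption 2.1 with this $\beta$.*
3. *$U_{G,c,\lambda,p,1}$ is a metric for the MMD of every strictly positive definite kernel with $k(x,x)\le\beta^2$.*

Theorem 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Appendix A proves $3\Rightarrow1$.

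**Remark 3.3.** Theorem 3.3 of Manupriya et al. (2022) assumes $r\le c\le R$ and $\lambda\le r^p/(pR^{p-1}\beta)$. Since $c(x,x)=0$, the lower bound has content only if it is read for $x\ne y$, and then $\mathcal X$ is finite. The comparison is as follows.

- For $p\ge2$ the earlier range lies within $\lambda\le r/(2\beta)$. There $\lambda\|\delta_x-\delta_y\|\le c(x,y)$, so $T(s,t)\ge\lambda\|s-t\|$ and $U$ is just $\lambda\gamma_G$. Theorem 3.1 goes beyond this regime for every $p>1$. On $\{1,\dots,n\}$ with $p=2$, it enlarges the range by the factor $\sqrt2\,(n-1)$.
- Every ratio $R/r\ge1$ occurs in Theorem 3.2: take an equilateral triangle of side $r$ and a fourth point at distance $R$ from its vertices. Hence the earlier statement fails exactly when $p(R/r)^{p-1}<2^{1/p}$, for example when $p=3/2$ and $R=r$. The gap is in their Lemma B.1, which applies $c\ge r$ also to mass that does not move.

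### 3.2 Case: IPMs stable under the $c$-transform

For $\theta>0$, let
$$Q_\theta f(y)=\min_{x\in\mathcal X}\{f(x)+\theta\,c(x,y)^p\}.$$
We call $G$ *stable* if $Q_\theta f\in G$ for all $f\in G$ and $\theta>0$.

**Theorem 3.4.** *Let $p>1$ and let $G$ be stable. Then for every $\lambda>0$:*

1. *$U_{G,c,\lambda,p,1}$ is a metric on $\mathcal R^+(\mathcal X)$;*
2. *$\bar U_{G,c,\lambda,p,q}$ is a metric on $\mathcal R_1^+(\mathcal X)$ for every $q\ge1$.*

The proof rests on the following lemma, proved in Appendix B. It moves a perturbation from one end of a transport plan to the other at no extra cost.

**Lemma 3.5.** *Let $G$ be stable. For all $s,t,t'\in\mathcal R^+(\mathcal X)$ with $|s|=|t|$, there is $s'\in\mathcal R^+(\mathcal X)$ with*
$$|s'|=|t'|,\qquad\|s-s'\|\le\|t-t'\|,\qquad C(s',t')\le C(s,t).$$
*Conversely, a closed $G$ with this property is stable.*

For total variation, Piccoli & Rossi (2014) achieve this effect by restricting a plan. Our argument is dual. It is a norm analogue of the way Kim & Ruan (2021) relate forward and backward projections in convex order, using that the $c$-transform preserves convexity.

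**Proof of Theorem 3.4.** (1) Reversing the triple if necessary, assume $|s_2|\le|s_1|$. Apply Lemma 3.5 to $(s_1,t_1,s_2)$. It gives $s'$ of mass $|s_2|$ with
$$\|s_1-s'\|\le b_1+a_2,\qquad C(s',s_2)\le C(s_1,t_1).$$
The mass has not increased, so $T(s',s_2)\le T_1$. Therefore
$$T(s',t_2)\le T_1+T_2,\qquad \|\mu_0-s'\|+\|t_2-\mu_2\|\le a_1+b_1+a_2+b_2. \tag{4}$$
Testing (1) with $(s',t_2)$ proves the triangle inequality.

(2) Since $\|t_1-s_2\|\le b_1+a_2$, the segment from $t_1$ to $s_2$ contains a probability measure $\rho$ with $\|t_1-\rho\|\le a_2$ and $\|s_2-\rho\|\le b_1$. Apply Lemma 3.5 to $(s_1,t_1,\rho)$ and to $(t_2,s_2,\rho)$. We obtain probability measures $s',t'$ with
$$\|\mu_0-s'\|\le a_1+a_2,\qquad T(s',t')\le T(s',\rho)+T(\rho,t')\le T_1+T_2,\qquad\|t'-\mu_2\|\le b_1+b_2.$$
Minkowski's inequality in $\ell_q$, applied to the two vectors $(\lambda^{1/q}a_i,\,T_i,\,\lambda^{1/q}b_i)$, finishes the proof. ∎

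Many classical IPMs have stable generating sets. For $0<\alpha\le1$, write $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/c(x,y)^\alpha$. Consider the condition
$$\text{for all }x,y,y'\text{ there is }x'\text{ with }\ c(x,x')\le c(y,y')\ \text{ and }\ c(x',y')\le c(x,y). \tag{5}$$
It holds in geodesic spaces, such as convex bodies and closed Riemannian manifolds, and in connected unweighted graphs. To see this, take $x'$ on a shortest path from $x$ to $y'$, at distance $\min\{c(y,y'),c(x,y')\}$ from $x$. Condition (5) is unchanged when $c$ is replaced by an increasing function of $c$. So it also holds for the Gaussian kernel distance on a convex body.

**Proposition 3.6.** *For every $p>1$, the following subsets of $\mathcal C(\mathcal X)$ are stable.*

- **Total variation:** *$\{\|f\|_\infty\le1\}$, on any $\mathcal X$.*
- **Dudley:** *$\{\|f\|_\infty+[f]_\alpha\le1\}$, under (5). The usual Dudley metric is $\alpha=1$.*
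- **Flat and Kantorovich:** *$\{\|f\|_\infty\le M,\ [f]_\alpha\le1\}$, under (5). For $\alpha=1$ and $M\ge\operatorname{diam}\mathcal X$, the IPM on probability measures is $W_1$.*
- **Kolmogorov:** *$\{\operatorname{Var}f+|f(\max\mathcal X)|\le1\}$, for compact $\mathcal X\subset\mathbb R$ with $c=|x-y|$. The norm is $\sup_x|\sigma((-\infty,x])|$.*
- **Cramér:** *$\{f\text{ absolutely continuous}:\int f'^2\le1,\ \|f\|_\infty\le\sqrt\ell\}$, for $\mathcal X=[0,\ell]$ with $c=|x-y|$. The IPM on probability measures is the $L^2$ distance between distribution functions.*

The proof is in Appendix B.

**Remark 3.7.** On probability measures, the Cramér distance is the MMD of $k(x,y)=1+\min(x,y)$. So for this kernel and every $\lambda>0$, the square root of
$$\min_{\pi\in\mathcal R_1^+(\mathcal X\times\mathcal X)}\int|x-y|^2d\pi+\lambda\,\mathrm{MMD}^2(\pi_1,\mu)+\lambda\,\mathrm{MMD}^2(\pi_2,\nu)$$
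is a metric. Also, (4) and Minkowski's inequality show that for stable $G$ and every $q\geq 1$, the $q$-th root of
$$\min_{|s|=|t|}\ T(s,t)^q+\lambda(\|\mu-s\|+\|t-\nu\|)^q$$
is a metric on all of $\mathcal R^+(\mathcal X)$. This grouping of the penalties is the one used by Piccoli & Rossi (2016) for total variation.

### 3.3 Case: MMD with large $\lambda$

The next theorem shows that Theorem 3.4(1) has no counterpart for MMDs. It also shows that the normalization of the plan in Remark 3.7 cannot be dropped when passing to $\mathcal R^+(\mathcal X)$.

**Theorem 3.8.** *Let $\gamma_G$ be the MMD of any continuous universal kernel. Assume either*

1. *$p>1$, $q=1$, and $\mathcal X$ has no isolated points; or*
2. *$p\ge1$ and $q>1$.*

*Then $U_{G,c,\lambda,p,q}$ violates the triangle inequality on $\mathcal R^+(\mathcal X)$ for all sufficiently large $\lambda$.*

The proof, in Appendix C, uses only Assumption 2.1 and strict convexity of the norm.

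**Remark 3.9.** Case 2 includes $p=1$. So Theorem 3.1 of Manupriya et al. (2022), which asserts metricity for $p=1$ and all $q\ge1$, fails for $q>1$. The shift of variables in its proof does not preserve the constraint $s,t\ge0$ in both directions.

For an explicit example, take two points $x,y$ at distance one, the identity Gram matrix, $p=1$, $q=2$ and $\lambda=49$. With $u=(\delta_x+\delta_y)/2$,
$$U(\delta_x,0)^2\ge49\min_{m\ge0}\big((1-m)_+^2+m^2/2\big)=\tfrac{49}{3}>16,\qquad U(\delta_x,u)+U(u,0)\le\tfrac12+\tfrac72=4 .$$

## 4 Conclusion

For $p>1$, the range of weights that guarantees a metric for every IPM is exactly $\lambda\le2^{-1/p}r/\beta$. Beyond it the answer depends on the IPM. Stable generating sets work for all $\lambda$, while MMDs on domains without isolated points eventually fail. We have not determined the exact set of admissible $\lambda$ for an individual kernel. Nor have we settled (1) with $q>1$ and unequal masses for norms that are not strictly convex.

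## A Proof of Theorem 3.2

Assume $\lambda>2^{-1/p}r/\beta$. We construct a kernel for which the triangle inequality fails. Replacing $c$ by $c/r$, $G$ by $\lambda G/r$ and $\lambda$ by $1$ divides $U$ by $r$. So we may assume
$$r=\lambda=1,\qquad\beta>a:=2^{-1/p}.$$
Let $\{x,x'\}$ and $\{y,y'\}$ be distinct pairs at distance one. Label them so that either they are disjoint or $x=y$.

Fix $a<b'<b<\beta$. For $0<\varepsilon\le1-b'/b$, define vectors in $\mathbb R^2$ by
$$v_0=b\Big(\frac1p,\sqrt{1-p^{-2}}\Big),\qquad v_\pm=(\pm b,0)+\varepsilon v_0 .$$
Put $\phi(x)=\phi(y)=v_-$ and $\phi(x')=v_0$. Put $\phi=v_+$ at all other points, including $y'$. Let $N(\sigma)$ be the Euclidean norm of $\int\phi\,d\sigma$. The measures
$$\nu_0=\varepsilon\delta_x,\qquad\nu_1=\varepsilon\delta_{x'},\qquad\nu_2=\tfrac12(\delta_y+\delta_{y'}),\qquad\nu_3=\delta_{y'}$$
satisfy
$$T(\nu_0,\nu_1)=\varepsilon,\qquad N(\nu_1-\nu_2)=0,\qquad T(\nu_2,\nu_3)=a. \tag{6}$$

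**Lemma A.1.** *There is $\delta>0$ such that, for all sufficiently small $\varepsilon$ and all $s,t$ of equal mass,*
$$J:=T(s,t)+N(s-\nu_0)+N(\nu_3-t)\ge a+(1+\delta)\varepsilon .$$

**Proof.** *Step 1: a linear lower bound for $T$.* Let $\pi$ be optimal for $(s,t)$. Let $m$ be its mass and $w$ its mass off the diagonal, so that $T(s,t)\ge m^{1-1/p}w^{1/p}$. If $w>0$, set
$$\tau=(w/m)^{1/p},\qquad A=\Big(1-\frac1p\Big)\tau,\qquad B=\frac{\tau^{1-p}}{2p}.$$
Then $Am+2Bw=m^{1-1/p}w^{1/p}$. As a function of $\tau>0$, the sum $A+B$ is strictly convex. Its minimum is $a$, attained at $\tau=a$, where $B=a/p$.

If $A+B>b'$, scale both numbers down so that their sum is $b'$. If $w=0$, take $(A,B)=(0,b')$. In all cases,
$$A,B\ge0,\qquad a\le A+B\le b',\qquad T(s,t)\ge Am+2Bw. \tag{7}$$

*Step 2: two test vectors.* Let $f=(B/b,\sqrt{1-B^2/b^2})$, a unit vector, and put $f_i=\langle f,v_i\rangle$ for $i\in\{-,0,+\}$. Then
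$$f_0=F(B):=\frac Bp+\sqrt{(b^2-B^2)(1-p^{-2})}\in[B/p,\ b],\qquad f_\pm=\pm B+\varepsilon f_0 .$$
Let
$$h=\Big(\frac{A+f_+}{b(1+\varepsilon/p)},\ 0\Big),\qquad h_i=\langle h,v_i\rangle .$$
Since $0\le A+f_+\le b'+\varepsilon b\le b$, the vector $h$ has norm at most one. Using $B\le pf_0$ and $v_++v_-=2\varepsilon v_0$, we get
$$h_+=f_++A,\qquad h_0=\frac{A+B+\varepsilon f_0}{p+\varepsilon}\le f_0+A,$$
$$h_-=2\varepsilon h_0-h_+\le f_-+(2\varepsilon-1)A\le f_-+A .$$
The largest $h_j$ is $h_+$ and the smallest $f_i$ is $f_-$. Hence $h_j-f_i\le A+2B$ for all $i,j$. Together these inequalities give
$$\langle h,\phi(z')\rangle-\langle f,\phi(z)\rangle\le A+2B\,\mathbf 1_{z\ne z'}\qquad\text{for all }z,z'\in\mathcal X.$$
Integrating against $\pi$ and using (7),
$$T(s,t)\ge\int\langle h,\phi\rangle\,dt-\int\langle f,\phi\rangle\,ds .$$
Also $N(s-\nu_0)\ge\int\langle f,\phi\rangle\,d(s-\nu_0)$ and $N(\nu_3-t)\ge\int\langle h,\phi\rangle\,d(\nu_3-t)$. Adding the three inequalities yields
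$$J\ge h_+-\varepsilon f_-\ge A+B+\varepsilon\big(B+F(B)\big)-\varepsilon^2b. \tag{8}$$

*Step 3: the gain.* Since $b>a$, we have $F(a/p)\ge a/p^2+a(1-p^{-2})=a$. Thus
$$\frac ap+F\Big(\frac ap\Big)\ge2^{-1/p}\Big(1+\frac1p\Big)>1,$$
because $2^u<1+u$ for $0<u<1$.

If $A+B$ is close to $a$, then $w>0$, no rescaling took place, and $\tau$ is close to $a$. So there are $\delta>0$ and $\delta'\in(0,b'-a)$, depending only on $p,b,b'$, such that
$$A+B\le a+\delta'\quad\Longrightarrow\quad B+F(B)\ge1+2\delta .$$
By (7) and (8), $J\ge a+\min\{(1+2\delta)\varepsilon,\ \delta'\}-\varepsilon^2b$. This proves the lemma. ∎

Fix $\varepsilon$ so small that Lemma A.1 applies and $b(1+\varepsilon)<\beta$. For $\eta>0$, let
$$k(z,z')=\langle\phi(z),\phi(z')\rangle+\eta^2\,\mathbf 1_{z=z'} .$$
This kernel is strictly positive definite, and $k(z,z)\le\beta^2$ for small $\eta$. Its MMD norm dominates $N$ and satisfies $\|\nu_1-\nu_2\|\le2\eta$. If also $2\eta<\delta\varepsilon$, then (6) and Lemma A.1 give
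$$\sum_{i=1}^3U(\nu_{i-1},\nu_i)\le\varepsilon+2\eta+a<U(\nu_0,\nu_3).$$
So $U$ is not a metric. ∎

## B Proofs of Lemma 3.5 and Proposition 3.6

We use the minimax theorem of Sion (1958) in the following form. Let $\Pi$ and $Y$ be convex subsets of topological vector spaces, with $\Pi$ compact. Let $L:\Pi\times Y\to\mathbb R$ be convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. Then $\min_\Pi\sup_YL=\sup_Y\min_\Pi L$.

**Proof of Lemma 3.5.** The set $\Pi=\{\pi\ge0:\pi_2=t'\}$ is convex and weakly compact. For $f\in\mathcal C(\mathcal X)$,
$$\min_{\pi\in\Pi}\int\big(f(x)+\theta c(x,y)^p\big)\,d\pi=\int Q_\theta f\,dt'. \tag{9}$$
Here "$\ge$" is clear. For "$\le$", use uniform continuity to choose a near-minimizer $x(y)$ that is constant on each cell of a fine finite Borel partition.

Put $D=\|t-t'\|$ and $C_0=C(s,t)$. For $f\in G$, stability and the definition of $Q_\theta$ give
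$$\int Q_\theta f\,dt'-\int f\,ds=\int Q_\theta f\,d(t'-t)+\Big(\int Q_\theta f\,dt-\int f\,ds\Big)\le D+\theta C_0 .$$
By (9) and the minimax theorem on $\Pi\times G$,
$$\min_{\pi\in\Pi}\Big\{\|\pi_1-s\|+\theta\int c^p\,d\pi\Big\}\le D+\theta C_0\qquad\text{for all }\theta>0. \tag{10}$$
Now consider, on $\Pi\times(0,1)$,
$$L(\pi,\omega)=\omega\big(\|\pi_1-s\|-D\big)+(1-\omega)\Big(\int c^p\,d\pi-C_0\Big).$$
By (10), $\min_\pi L(\pi,\omega)\le0$ for each $\omega$. The minimax theorem gives a single $\pi$ with $L(\pi,\omega)\le0$ for all $\omega$. Both brackets are then non-positive, and $s'=\pi_1$ has the required properties.

For the converse, let $g=Q_\theta f$ with $f\in G$, and let $t,t'\in\mathcal R^+(\mathcal X)$ be arbitrary. By (9) applied to $t$, there is $s$ of mass $|t|$ with $\int f\,ds+\theta C(s,t)\le\int g\,dt$. With $s'$ as in the statement,
$$\int g\,dt'\le\int f\,ds'+\theta C(s',t')\le\int g\,dt+\|t-t'\| .$$
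Thus $\int g\,d\sigma\le\|\sigma\|$ for every signed measure $\sigma$. Since $G$ is closed and convex, the Hahn–Banach theorem gives $g\in G$. ∎

The properties of $Q_\theta$ used below are classical in Euclidean space. On the line they reflect the entropy estimates for scalar conservation laws (Kružkov, 1970). We give direct proofs in the form we need.

**Lemma B.1.** *Let $Y\subset\mathbb R$. Let $\psi:\mathbb R\to[0,\infty)$ vanish at $0$, be non-increasing on $(-\infty,0]$, and be non-decreasing on $[0,\infty)$. Suppose that*
$$v(y)=\min_{x\in Y}\{u(x)+\psi(y-x)\}$$
*is attained for each $y\in Y$. Then the positive, negative and total variations of $v$ are at most those of $u$. This remains true after appending to $Y$ a point $+\infty$ at which $u=v=0$.*

**Proof.** In computing the variations of $v$, it suffices to use finite increasing sequences along which $v$ alternates strictly between peaks and valleys. Let $y\in Y$ be a valley and $x$ its minimizer. Every $z\in Y$ between $x$ and $y$, endpoints included, satisfies
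$$v(z)\le u(x)+\psi(z-x)\le v(y).$$
So no peak adjacent to $y$ lies in this range.

Replace each valley in $Y$ by its minimizer, and leave the peaks and $+\infty$ in place. The sequence is still increasing. We have $u(x)\le v(y)$ at the valleys and $u\ge v$ at the peaks. So each increment of $u$ along the new sequence has the same sign as the corresponding increment of $v$, and at least the same size. ∎

**Proof of Proposition 3.6.** The function $Q_\theta f$ is continuous, and $\min f\le Q_\theta f\le f$. So $Q_\theta$ does not increase $\|\cdot\|_\infty$. This settles total variation.

*Dudley, flat and Kantorovich.* Let $x$ be a minimizer for $y$, and choose $x'$ by (5). Then
$$Q_\theta f(y')-Q_\theta f(y)\le f(x')-f(x)\le[f]_\alpha\,c(y,y')^\alpha .$$
Hence $[Q_\theta f]_\alpha\le[f]_\alpha$. The identification with $W_1$ is Kantorovich–Rubinstein duality, with the test function normalized to vanish at a point.

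*Kolmogorov.* The quantity $\operatorname{Var}f+|f(\max\mathcal X)|$ is the total variation of $f$ after appending the value $0$ at $+\infty$. Lemma B.1 with $\psi(z)=\theta|z|^p$ gives stability.

Summation by parts shows that $\|\sigma\|\le\sup_x|\sigma((-\infty,x])|$. Conversely, $\mathbf 1_{(-\infty,x]}$ is a pointwise limit of continuous non-increasing functions with values in $[0,1]$, all of which lie in $G$. So equality holds.

*Cramér.* Extend $f$ continuously to $\mathbb R$ by constants, and let
$$g(y)=\min_{x\in\mathbb R}\{f(x)+\theta|y-x|^p\}.$$
Then $g$ is locally Lipschitz and equals $Q_\theta f$ on $[0,\ell]$. For $\xi>0$, let $z_\xi$ minimize $\theta|z|^p-\xi z$. Apply Lemma B.1 on $Y=\mathbb R$ with
$$u(x)=f(x)-\xi x,\qquad\psi(z)=\theta|z+z_\xi|^p-\theta|z_\xi|^p-\xi z .$$
Here $v(y)=g(y+z_\xi)-\xi y-\theta|z_\xi|^p$. Comparing positive variations gives
$$\int_{\mathbb R}(g'-\xi)_+\le\int_{\mathbb R}(f'-\xi)_+ .$$
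Reflecting the line gives the same inequality for $-g'$ and $-f'$. Add the two and integrate in $\xi$, using $z^2=2\int_0^\infty(|z|-\xi)_+\,d\xi$. This yields $\int g'^2\le\int f'^2$, so $G$ is stable.

For probability measures $s,t$ with distribution functions $F_s,F_t$, we have $\int f\,d(s-t)=-\int_0^\ell f'(F_s-F_t)$. If $f(0)=0$, the bound $\|f\|_\infty\le\sqrt\ell$ follows from $\int f'^2\le1$. Hence $\gamma_G(s,t)=\|F_s-F_t\|_{L^2}$. ∎

## C Proof of Theorem 3.8

Suppose that $U_n=U_{G,c,\lambda_n,p,q}$ is a metric along a sequence $\lambda_n\uparrow\infty$. Put
$$\kappa=\inf\{\|\sigma\|:\ \sigma\text{ signed},\ \sigma(\mathcal X)=1\}.$$

**Step 1: the limit of free transport.** The functions $\lambda_n^{-1/q}U_n$ decrease to
$$V(\mu,\nu)=\min_{s,t\ge0,\ |s|=|t|}\big(\|\mu-s\|^q+\|t-\nu\|^q\big)^{1/q},$$
where the minimum is attained as in Section 2.2. So $V$ satisfies the triangle inequality. It is positively homogeneous and vanishes exactly on pairs of equal mass. Consequently $V(\mu,0)=v|\mu|$ for a constant $v>0$.

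Let $\sigma=\sigma^+-\sigma^-$ have total mass one. Testing with $s=t=(\sigma^++\sigma^-)/2$ gives
$$v=V(\sigma^+,0)-V(\sigma^-,0)\le V(\sigma^+,\sigma^-)\le2^{1/q-1}\|\sigma\| .$$
Hence $0<v\le2^{1/q-1}\kappa$.

Now let $\mu$ be a probability measure, and let $(s,t)$, of mass $m$, be optimal for $V(\mu,0)$. Then
$$2^{1-q}\kappa^q\ge\|\mu-s\|^q+\|t\|^q\ge\kappa^q\big(|1-m|^q+m^q\big)\ge2^{1-q}\kappa^q, \tag{11}$$
so equality holds throughout. In particular, $\kappa$ is attained by a probability measure $\sigma^*$, namely $t/m$ if $m>0$ and $\mu$ if $m=0$. By strict convexity of the norm, the minimizer is unique. Therefore
$$\|\sigma\|\ge\kappa\,|\sigma(\mathcal X)|,\quad\text{with equality only if }\sigma=\sigma(\mathcal X)\,\sigma^*. \tag{12}$$

**Step 2: the case $q>1$.** Equality in (11) forces $m=1/2$, and then (12) gives $\mu-s=\sigma^*/2$. So every probability measure dominates $\sigma^*/2$. Two distinct Dirac measures cannot both do so. This is a contradiction.

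**Step 3: the case $q=1$, $p>1$.** Choose $x\in\operatorname{supp}\sigma^*$ and $y\ne x$, and put $d=c(x,y)$. We claim that
$$T(\delta_x+\sigma^*,\ \delta_y+\sigma^*)\le d. \tag{13}$$

Fix $\eta>0$. There is a finitely supported $\mu$ of mass $2$ with $T(\mu,\delta_x+\sigma^*)\le\eta$ that dominates no positive multiple of $\sigma^*$. Indeed, if $\sigma^*$ has no atoms, any finitely supported approximation will do. If it has an atom, choose an approximation that avoids this point, which is possible because the point is not isolated.

The triangle inequality and the test pair $(\delta_x,\delta_y)$ give
$$U_n(\mu,\delta_y)\le\eta+U_n(\delta_x+\sigma^*,\delta_y)\le\eta+d+\lambda_n\kappa .$$
Let $(s_n,t_n)$, of mass $m_n$, be optimal for the left side. By (12),
$$\|\mu-s_n\|+\|t_n-\delta_y\|\ge\kappa\big(|2-m_n|+|m_n-1|\big)\ge\kappa .$$
It follows that $T(s_n,t_n)\le\eta+d$, that the sum of the two norms tends to $\kappa$, and that $m_n$ is bounded.

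Pass to a subsequence converging weakly to $(s,t)$, of mass $m$. Lower semicontinuity gives $\|\mu-s\|+\|t-\delta_y\|\le\kappa$. By (12),
$$1\le m\le2,\qquad\mu-s=(2-m)\sigma^*,\qquad t-\delta_y=(m-1)\sigma^* .$$
Since $s\ge0$, the choice of $\mu$ forces $m=2$. Thus $T(\mu,\delta_y+\sigma^*)\le\eta+d$, and the left side of (13) is at most $d+2\eta$. Letting $\eta\to0$ proves (13).

Let $\pi$ be an optimal plan in (13), so that $|\pi|=2$. The function $g=(d-c(\cdot,y))_+$ is $1$-Lipschitz, with $g(y)=d$ and $g(x)=0$. Hence
$$d=\int\big(g(z')-g(z)\big)\,d\pi(z,z')\le\int c\,d\pi\le2\Big(\frac12\int c^p\,d\pi\Big)^{1/p}\le d .$$
Because $p>1$, equality in Jensen's inequality forces $c=d/2$ $\pi$-almost everywhere. Equality in the first inequality then gives $g(z')-g(z)=d/2$ almost everywhere. As $g\ge0$, it follows that $g\ge d/2$ on the support of $\pi_2=\delta_y+\sigma^*$. But this support contains $x$, and $g(x)=0$. This contradiction completes the proof. ∎
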